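# TierDelta: Understanding and Attaining the Trade-off between State Growth and Retrieval Error in Fixed Key Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

KDA+ stabilizes delta-rule linear attention through symmetric erasure and keeps its state within $O(\sqrt T)$ times the largest value norm over $T$ tokens. We determine what such a guarantee costs. For unit keys of dimension $d\ge2$, we compare the total unsquared retrieval error with the least total change of a linear map that explains the context. Among deterministic causal memories whose state stays within $G\ge1$ times the largest value norm, the best worst-case ratio is $\Theta_d(1+T/G)$. In particular, KDA+ has ratio at least $\sqrt{T/24}$ under every gating policy. The matching upper bound comes from **TierDelta**, an explicit delta rule with one asymmetric rank-one update per token, directed by the keys seen so far. Without decay, its error ratio and all of its transition products are bounded independently of context length and value dimension. The constants are $d^{O(d)}$, and we assume exact arithmetic. If the keys are known in advance, a delta rule with ratio $O(d)$ exists.

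## 1. Introduction

> *"A stitch in time saves nine."* (English proverb)

A recurrent memory for long contexts must keep its state under control and return the associations it has seen. Delta-rule models pursue the second goal by correcting the state whenever a retrieval is wrong (Schlag et al., 2021; Yang et al., 2024). Gated DeltaNet-2 (GDN-2) lets this correction read and modify the state in different directions (Hatamizadeh et al., 2026). Zhang et al. (2026) show that this asymmetry can amplify the state exponentially. Their remedy, KDA+, restores symmetry and bounds state growth by $O(\sqrt T)$. Their experiments suggest that little is lost, which leaves open whether asymmetry offers any retrieval guarantee that symmetry cannot.

We show that it does. **In the worst case, an $O(\sqrt T)$ state bound forces a total retrieval error of order $\sqrt T$, whereas a suitable asymmetric erasure keeps that error bounded at every context length.** When a key exposes a fraction $\varepsilon$ of an old error, the memory pays $\varepsilon$, but a symmetric correction removes only about $\varepsilon^2$. The same error is therefore paid for many times.

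An oblique correction can remove an amount proportional to $\varepsilon$. It also shears other errors, which is the mechanism that destabilizes GDN-2. The difficulty is to choose one direction per token that works for errors of every age, without knowing the errors or the future keys.

TierDelta does this by organizing the key space into moving orthogonal tiers. Within a token, error can pass only from earlier tiers to later ones. A direction moves to an earlier tier only after it has been strongly contracted.

Our contributions are as follows.

- *The price of a state bound.* For $d\ge2$, every deterministic causal memory with state gain at most $G\ge1$ has error ratio at least $T/(4G)$, even if its gates depend on the values (Theorem 3.1).
- *A delta rule without error accumulation.* In every key dimension, undecayed TierDelta has error ratio and transition products bounded by $d^{O(d)}$. The unit keys need not be separated, random or persistently exciting (Theorem 4.1 and Corollary 4.2).
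- *The full trade-off in fixed dimension.* With one scalar decay, TierDelta matches the lower bound for all $G\ge1$ and $T$, up to a factor depending only on $d$ (Theorem 4.3).
- *Polynomial constants under weaker requirements.* A delta rule has ratio $O(d)$ if it knows the keys in advance. A causal rule achieves $O(d^{3/2})$ on average over the time of an edit (Section 5).

These results are theoretical, and we report no experiments.

## 2. Preliminary

We study one head. Keys $k_t\in\mathbb R^d$ have unit norm, values are $v_t\in\mathbb R^{d_v}$, and the state is $S_t\in\mathbb R^{d\times d_v}$ with $S_0=0$. Vector norms are Euclidean and arithmetic is exact.

### 2.1 Memories and Delta Rules

A *memory* is any deterministic rule that computes $S_t$ from the first $t$ keys and values. Its *retrieval error* at token $t$ is
$$\delta_t=v_t-S_{t-1}^\top k_t .$$

A *delta rule* with directions $p_t\in\mathbb R^d$ and decay $\rho\in(0,1]$ has the form
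$$S_t=\rho\,(S_{t-1}+p_t\delta_t^\top)=\rho\,(A_tS_{t-1}+p_tv_t^\top),\qquad A_t=I-p_tk_t^\top. \tag{1}$$
It is *causal* if $p_t$ depends only on $k_1,\dots,k_t$. DeltaNet is the symmetric case $p_t=\beta_tk_t$, $\rho=1$. We write $\Phi_{t:s}=A_t\cdots A_s$, with empty products equal to $I$.

KDA+ uses
$$S_t=(I-u_tu_t^\top)D_tS_{t-1}+(u_t+r_t)(w_t\odot v_t)^\top,$$
where $u_t=\sqrt{b_t}\odot k_t$ and $r_t=(I-D_t^2)^{1/2}(k_t-u_t)$. Here $b_t,w_t$ are gates and $D_t$ is a diagonal decay. For every admissible gate sequence, Proposition 4.2 of Zhang et al. (2026) gives
$$\|S_t\|_F\le\sqrt{3t/2}\,\max_{s\le t}\|v_s\|. \tag{2}$$

### 2.2 State Gain and Error Ratio

The *drift* of a context is the least total change of a linear map that answers every token correctly:
$$\mathcal D_T=\min\Big\{\sum_{t=1}^T\|W_t-W_{t-1}\|_F:\ W_0=0,\ W_t^\top k_t=v_t\text{ for all }t\Big\}.$$
A context generated by one fixed map $W$ has drift at most $\|W\|_F$. An edit to the map adds at most its norm, and corrupting one value by $z$ adds at most $2\|z\|$.

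The *state gain* $G$ and *error ratio* $E$ of a memory at length $T$ are the least constants such that every context satisfies
$$\max_{t\le T}\|S_t\|_F\le G\max_{t\le T}\|v_t\|,\qquad \sum_{t=1}^T\|\delta_t\|\le E\,\mathcal D_T .$$

For a delta rule we also use the *impulse error*
$$I_s(x)=\sum_{t=s}^T|k_t^\top\Phi_{t-1:s}\,x| .$$
Without decay, this is the total retrieval error caused by a single edit $x$ just before token $s$.

## 3. Understanding the Price of State Stability

Distinguishing two nearby keys requires a state much larger than the difference between their values. A memory that forbids such states must keep confusing the keys.

**Theorem 3.1 (State gain against error ratio).** *Let $d\ge2$ and $G\ge1$. Every memory with state gain at most $G$ at length $T$ has error ratio at least $\max\{1,T/(4G)\}$.*

The proof is in Appendix A. Substituting (2) gives the following.

**Corollary 3.2 (Error accumulation in KDA+).** *For $d\ge2$, KDA+ has error ratio at least $\sqrt{T/24}$, however its admissible gates are computed from the current and earlier tokens.*

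The orientation of the asymmetry also matters. GDN-2 reads along a gated key and modifies along $k_t$, whereas (1) reads along $k_t$ and modifies along $p_t$.

**Proposition 3.3 (Modification along the key).** *Let $d\ge2$. If every column of $S_t-S_{t-1}$ is always a multiple of $k_t$, then the error ratio is at least $\sqrt T$. This covers DeltaNet with arbitrary step sizes and GDN-2 without decay.*

## 4. TierDelta Methodology

*Can a causal delta rule remove the dependence on context length while keeping its transition products bounded?* We construct one that does.

### 4.1 Tiered Erasure and Promotion

TierDelta maintains an ordered orthogonal decomposition
$$\mathbb R^d=H_1\oplus\cdots\oplus H_m$$
into nonzero subspaces, called *tiers*. Tier $j$ carries a clock $c_j$ and a linear map $B_j:\mathbb R^{\dim H_j}\to H_j$, which records the contraction inside that tier. To *open* a tier is to set its clock to zero and its map to an isometry onto it.

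Initially we open the single tier $\mathbb R^d$. Set $K=10d^3$, and resolve all free choices by a fixed convention. Each key $k$ is processed in three steps.

**Direction.** Let $g_j$ be the projection of $k$ onto $H_j$. Write $g_j=\alpha_ja_j$, where $\alpha_j=\|g_j\|$ and $a_j\in H_j$ is a unit vector. Define
$$n_j=a_j+\sum_{i\ge j}g_i,\qquad h_j=\frac{2n_j}{\|n_j\|^2},\qquad \lambda_j=1-k^\top h_j. \tag{3}$$
Update the state by (1) with
$$p=\sum_{j=1}^m\Big(\prod_{i>j}\lambda_i\Big)h_j. \tag{4}$$
The unit vector $a_j$ gives a tier a correction of constant strength even when the key barely touches it.

**Transport.** Let $R_j=I-h_jn_j^\top$, which is the orthogonal reflection in $n_j^\perp$. Put $R=R_1\cdots R_m$ and $L_j=I-(1+\lambda_j)a_ja_j^\top$. For every tier, set
$$H_j\leftarrow RH_j,\qquad B_j\leftarrow RL_jB_j,\qquad c_j\leftarrow c_j+\alpha_j. \tag{5}$$

**Promotion.** If some clock is at least $K$, let $j$ be the last such tier. We say that this tier *expires*. Choose a unit vector $f\in H_j$ minimizing $\|B_j^\top f\|$. Close tiers $1,\dots,j$, and in their place open
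$$H_1\oplus\cdots\oplus H_{j-1}\oplus\mathbb Rf\qquad\text{followed by}\qquad H_j\cap f^\perp. \tag{6}$$
Omit the second subspace if it is zero. The later tiers are unaffected.

### 4.2 Retrieval and Stability Guarantees

Let $C_d=(2d)^{9d}$.

**Theorem 4.1 (Length-independent impulse error).** *For every $d\ge1$ and every sequence of unit keys, TierDelta satisfies $k_t^\top p_t=1$ and $\|p_t\|\le2d$. For all $s\le t\le T$ and $x\in\mathbb R^d$,*
$$I_s(x)\le C_d\|x\|,\qquad \|\Phi_{t:s}\|_2\le1+2dC_d .$$

Individual transitions may expand the state, but their gains cannot accumulate without limit. When $\rho=1$, the identity $k_t^\top p_t=1$ also gives exact overwriting: $S_t^\top k_t=v_t$.

**Corollary 4.2 (No error accumulation).** *With $\rho=1$, TierDelta has error ratio at most $2C_d$ for every $T$ and $d_v$. If an arbitrary perturbation $Z_t$ is added to the state after each update, then*
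$$\sum_{t\le T}\|\delta_t\|\le2C_d\Big(\mathcal D_T+\sum_{t<T}\|Z_t\|_F\Big).$$

Scalar decay supplies the rest of the trade-off.

**Theorem 4.3 (The optimal trade-off in fixed dimension).** *Let $d\ge2$, $d_v\ge1$, $T\ge1$ and $G\ge1$. Let $E^*$ be the infimum of the error ratio over all memories with state gain at most $G$. Then*
$$\frac15\Big(1+\frac TG\Big)\le E^*\le(2d)^{20d}\Big(1+\frac TG\Big).$$
*TierDelta satisfies the upper bound with $\rho=G/(G+6d^2C_d)$, a choice independent of $T$.*

Appendix B proves these statements. The guarantee of KDA+ corresponds to the balanced point $G\asymp E^*\asymp\sqrt T$. In fixed dimension, linear state gain is necessary and sufficient for a bounded error ratio.

### 4.3 Chunkwise Computation

The tiers use $O(d^2)$ numbers and never see the values. Processing a key takes $O(d^3)$ arithmetic operations and at most one singular value decomposition. This part is sequential.

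Once the directions are available, the values can be processed by the triangular solve of Yang et al. (2024). For $\rho=1$, a chunk with incoming state $S_{\rm in}$ satisfies
$$\delta_i+\sum_{j<i}(k_i^\top p_j)\,\delta_j=v_i-S_{\rm in}^\top k_i,\qquad S_{\rm out}=S_{\rm in}+\sum_jp_j\delta_j^\top .$$

## 5. Dependence on the Key Dimension

The constant $C_d$ is too large to give useful numerical bounds at current head dimensions. Rank-one updates alone do not force such a constant.

**Theorem 5.1 (Keys known in advance).** *For any unit keys $k_1,\dots,k_T$, there are directions $p_t$, depending on the whole key sequence, such that $k_t^\top p_t=1$ and*
$$I_s(x)\le(2d-1)\|x\|\quad\text{for all }s,x.$$
*With $\rho=1$, every value sequence then satisfies $\sum_t\|\delta_t\|\le\sqrt{\pi/2}\,(2d-1)\,\mathcal D_T$. The factor $\sqrt{\pi/2}$ can be omitted when $d_v=1$.*

A causal rule has a polynomial constant if we average over the time of the edit. The keys and the direction of the edit remain arbitrary.

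**Proposition 5.2 (Average edit time).** *Define the causal Kalman directions by $P_1=I$, $p_t=P_tk_t/(k_t^\top P_tk_t)$ and $P_{t+1}=A_tP_tA_t^\top+I$. For every sequence of unit keys,*
$$\frac1T\sum_{s=1}^T\ \max_{\|x\|=1}I_s(x)^2\le d\,(2d-1)^2 .$$

Both proofs are in Appendix C.

## 6. Related Work

### 6.1 Delta-rule Memories and Their Stability

The delta rule entered linear attention through Schlag et al. (2021) and was parallelized by Yang et al. (2024). Tumma et al. (2026) study preconditioned updates. Zhang et al. (2026) identify amplification in GDN-2, and Wang (2026) gives amplification examples and an exact one-step non-expansiveness test for query-driven erasure.

For *squared* error and a fixed target, the symmetric rule already has a length-independent bound (Cesa-Bianchi et al., 1996). Our separation concerns unsquared error, which does not discount small repeated mistakes. For that criterion, we determine the trade-off with state growth in fixed dimension.

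### 6.2 Online Chasing and Linear Filtering

With $d_v=1$, exact overwriting means moving a point onto each requested hyperplane. This is a case of convex body chasing (Friedman and Linial, 1993). The failure of greedy projection behind Proposition 3.3 is classical there. So is the planar remedy of moving toward the intersection of consecutive lines, and Bienkowski et al. (2019) obtain ratio 3 for lines. Theorem 4.1 is therefore chiefly of interest for $d\ge3$.

Antoniadis et al. (2016) obtain ratio $2^{O(d)}$ for affine subspaces by reducing the dimension. Our isometric transport of later tiers is in the spirit of that reduction. Argue et al. (2020) and Sellke (2020) obtain ratio $O(d)$ for all convex sets, using Steiner points built from a work function of the entire history.

These algorithms have better dimension dependence than TierDelta. What we add is the form needed for linear attention: TierDelta is deterministic, is linear in the values, and retains them only through its current state. We know of no earlier rule with these properties and a length-independent ratio in every dimension.

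The induction in Appendix B resembles the bounded-depth decompositions of Simon (1990). Appendix C uses the innovations of Kalman (1960), a weighted time-varying adaptation of the Hankel argument of Boyd and Doyle (1987), and the variational inequality of Hartman and Stampacchia (1966).

## 7. Conclusion

For unit keys in fixed dimension $d\ge2$, state gain $G\ge1$ permits a worst-case error ratio of order $1+T/G$ and no better. KDA+ therefore accumulates retrieval error in the worst case, and a causal asymmetric delta rule can avoid this while keeping all transition products bounded. We have not determined whether a causal delta rule can achieve a length-independent worst-case ratio polynomial in $d$, or whether suitable directions can be computed in parallel.

## References

- Antoniadis, A., Barcelo, N., Nugent, M., Pruhs, K., Schewior, K., and Scquizzato, M. Chasing convex bodies and functions. *LATIN*, 2016.
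- Argue, C. J., Gupta, A., Guruganesh, G., and Tang, Z. Chasing convex bodies with linear competitive ratio. *SODA*, 2020.
- Bienkowski, M., Byrka, J., Chrobak, M., Coester, C., Jeż, Ł., and Koutsoupias, E. Better bounds for online line chasing. *MFCS*, 2019.
- Boyd, S. and Doyle, J. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9, 1987.
- Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7, 1996.
- Friedman, J. and Linial, N. On convex body chasing. *Discrete & Computational Geometry*, 9, 1993.
- Hartman, P. and Stampacchia, G. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115, 1966.
- Hatamizadeh, A., et al. Gated DeltaNet-2. Preprint, 2026.
- Kalman, R. E. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82, 1960.
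- Schlag, I., Irie, K., and Schmidhuber, J. Linear transformers are secretly fast weight programmers. *ICML*, 2021.
- Sellke, M. Chasing convex bodies optimally. *SODA*, 2020.
- Simon, I. Factorization forests of finite height. *Theoretical Computer Science*, 72, 1990.
- Tumma, N., Loo, N., and Rus, D. Preconditioned DeltaNet: Curvature-aware sequence modeling for linear recurrences. arXiv:2604.21100, 2026.
- Wang, H. Recurrent amplification and exact nonexpansiveness criteria for query-driven erasure. arXiv:2611.27109, 2026.
- Yang, S., Wang, B., Zhang, Y., Shen, Y., and Kim, Y. Parallelizing linear transformers with the delta rule over sequence length. *NeurIPS*, 2024.
- Zhang, X., Hao, X., Liu, Z., Zhou, L., et al. KDA+: Understanding and mitigating recurrent state instability. arXiv:2611.34051, 2026.

# Appendix

## A. Proofs of the Lower Bounds

In both proofs, $W$ has entry $(2,1)$ equal to one and all other entries zero. The values are $v_t=W^\top k_t$, so $\mathcal D_T\le1$.

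### A.1 State Gain against Error Ratio

*Proof of Theorem 3.1.* Taking $k_1$ to be the second coordinate vector gives $\|\delta_1\|=1$. Hence the ratio is at least one.

For the other bound, put $\varepsilon=1/(2G)$ and use the keys
$$k_t=(\sqrt{1-\varepsilon^2},\ \varepsilon\xi_t,\ 0,\dots,0)^\top,\qquad \xi_t\in\{-1,1\}.$$
All values have norm $\varepsilon$, so $\|S_t\|_F\le1/2$ throughout. Choose $\xi_t$ with $\xi_t(S_{t-1})_{11}\le0$. Then
$$\xi_t(\delta_t)_1=\varepsilon\big(1-(S_{t-1})_{21}\big)-\sqrt{1-\varepsilon^2}\,\xi_t(S_{t-1})_{11}\ge\varepsilon/2 .$$
The total error is at least $T\varepsilon/2=T/(4G)$. ∎

### A.2 Modification along the Key

*Proof of Proposition 3.3.* Let $x_t$ be the first column of $W-S_t$, so $\|x_0\|=1$. Whenever $\|x_{t-1}\|^2\ge1/T$, we can choose a unit key with $k_t^\top x_{t-1}=T^{-1/2}$, because $d\ge2$. The update preserves the component orthogonal to $k_t$, so
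$$\|x_t\|^2\ge\|x_{t-1}\|^2-1/T .$$
The choice is therefore available for all $T$ tokens. Each contributes error at least $T^{-1/2}$. ∎

## B. Guarantees for TierDelta

### B.1 The Effect of One Token

Write $U_j=H_j\oplus\cdots\oplus H_m$ and $U_{m+1}=\{0\}$, using the tiers before the token. Let $A=I-pk^\top$.

**Lemma B.1.** *We have $k^\top p=1$ and $\|p\|\le2d$. The map $L_j$ is a contraction of $H_j$ whose determinant has absolute value at most $e^{-\alpha_j}$. For every $x\in H_j$,*
$$Ax=RL_jx+z,\qquad z\in RU_{j+1},\qquad \|z\|\le2d\,\|x\|\sum_{i\ge j}\alpha_i. \tag{7}$$

*Proof.* Put $\gamma_j^2=\sum_{i\ge j}\alpha_i^2\le1$. From (3),
$$\|n_j\|^2=1+2\alpha_j+\gamma_j^2,\qquad k^\top n_j=\alpha_j+\gamma_j^2,\qquad \lambda_j=\frac{1-\gamma_j^2}{1+2\alpha_j+\gamma_j^2}.$$
Thus $\|h_j\|\le2$ and $\lambda_1=0$. Since $e^\alpha\le1+2\alpha$ on $[0,1]$, we also have $0\le\lambda_j\le e^{-\alpha_j}$. The map $L_j$ multiplies $a_j$ by $-\lambda_j$ and fixes its orthogonal complement. This proves the claims about $L_j$.

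Let $E_j=I-h_jk^\top$. Downward induction, starting from $p^{(m+1)}=0$, gives
$$E_j\cdots E_m=I-p^{(j)}k^\top,\qquad p^{(j)}=p^{(j+1)}+\Big(\prod_{i>j}\lambda_i\Big)h_j,\qquad 1-k^\top p^{(j)}=\prod_{i\ge j}\lambda_i .$$
Hence $p^{(j)}\in U_j$ and $\|p^{(j)}\|\le2d$. Moreover, $p=p^{(1)}$, $A=E_1\cdots E_m$ and $k^\top p=1$.

On $U_{i+1}$ the functionals $k^\top$ and $n_i^\top$ agree. Therefore
$$E_i=R_i\quad\text{on }U_{i+1}. \tag{8}$$
For $x\in H_j$ we have $k^\top x=n_j^\top x-a_j^\top x$. Together with $R_jh_j=-h_j$, this gives $E_jx=R_j(x-(a_j^\top x)h_j)$. Applying (8) to $p^{(j+1)}$,
$$E_j\cdots E_mx=R_j\big(x-(a_j^\top x)h_j-(k^\top x)p^{(j+1)}\big).$$

The component of $h_j$ in $H_j$ is $2(1+\alpha_j)a_j/\|n_j\|^2=(1+\lambda_j)a_j$. Its remaining component lies in $U_{j+1}$ and has norm at most $2\sum_{i>j}\alpha_i$. Since $|k^\top x|\le\alpha_j\|x\|$, we obtain
$$E_j\cdots E_mx=R_j(L_jx+z_0),\qquad z_0\in U_{j+1},\qquad \|z_0\|\le2d\|x\|\sum_{i\ge j}\alpha_i .$$

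Each $R_i$ preserves $U_i$. We can thus apply (8) successively for $i=j-1,\dots,1$, which yields
$$Ax=R_1\cdots R_j(L_jx+z_0).$$
Finally, the reflections $R_i$ with $i>j$ fix $H_j$ pointwise and preserve $U_{j+1}$. This proves (7). ∎

### B.2 Bounding the Impulse Error

*Proof of Theorem 4.1.* Fix the keys and the horizon. Define seminorms $N_t=I_{t+1}$ for $0\le t<T$, and $N_T=0$. They satisfy
$$N_{t-1}(x)=|k_t^\top x|+N_t(A_tx). \tag{9}$$

A tier has *type* $(l,r)$ if the earlier tiers have total dimension $l$ and its own dimension is $r-l$. Its type is constant from opening to closing. We call a tier *present at time $t$* if it occurs immediately before or immediately after the promotion step of token $t$. The initial tier is present at time zero.

Let $F_l$ be the maximum of $N_t(x)$ over all times $t$ and all unit vectors $x$ in a tier present at time $t$ whose left index is at least $l$. An empty maximum is zero. These numbers are finite, and
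$$F_0\ge F_1\ge\cdots\ge F_d=0 .$$
Put $\Lambda=4d^3K$ and $\vartheta=e^{-K/d}$.

**Step 1: until the tier closes.** Let $\|x\|\le1$, with $x$ in a tier $H$ of type $(l,r)$ present at time $t$. Let $t'\ge t$ be the time at which $H$ closes, or $T$ if it never does. Let $x'$ be the image of $x$ under this tier's maps $RL_j$ for tokens $t+1,\dots,t'$. Then $\|x'\|\le1$, and we claim that
$$N_t(x)\le\Lambda(1+F_r)+N_{t'}(x'). \tag{10}$$

Apply (7) and (9) at each of these tokens. The immediate error is at most $\alpha_j$. The vector $z$ splits orthogonally among at most $d$ later tiers, each with left index at least $r$. Its future error is therefore at most
$$\sqrt d\,F_r\|z\|\le2d^{3/2}F_r\sum_{i\ge j}\alpha_i .$$

Closing any tier also closes all earlier ones, so the tiers after $H$ persist throughout this period. Every clock is below $K$ after a promotion step, and hence below $K+1$ before the next one. The increments $\alpha_i$ of each relevant tier thus sum to at most $K+1$. The total charge is at most $(K+1)(1+2d^{5/2}F_r)$, which proves (10).

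**Step 2: at the closing.** If $t'=T$, the last term of (10) vanishes. Otherwise (6) leaves two cases.

1. A later tier expires. Then $x'$ lies in a newly opened tier of type $(0,r')$ with $r'>r$.
2. The tier $H$ itself expires. Then $x'=(f^\top x')f+x''$ with $\|x''\|\le1$. The vector $f$ lies in a newly opened tier of type $(0,l+1)$. The vector $x''$ is zero or lies in a newly opened tier of type $(l+1,r)$.

In the second case, let $B$ be the map of $H$ at expiry. By Lemma B.1, its singular values have product at most $e^{-K}$, so $\|B^\top f\|\le\vartheta$. If $t$ was the opening time of $H$, then $x'=By$ for some $\|y\|\le1$. Consequently,
$$|f^\top x'|\le\vartheta\quad\text{when }x\text{ starts at the opening of its tier}. \tag{11}$$

**Step 3: vectors that start at an opening.** Suppose $t$ is the opening time of $H$. Apply (10), and continue with $x'$ in the first case or $x''$ in the second. By (11), the discarded component along $f$ costs at most $\vartheta F_0$.

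The vector we continue with again has norm at most one and starts at an opening. At each repetition the pair $(r,l)$ strictly increases in lexicographic order. There are at most $d^2$ such pairs, and $r$ never decreases. Hence
$$N_t(x)\le d^2\big[\Lambda(1+F_r)+\vartheta F_0\big]. \tag{12}$$

**Step 4: arbitrary starting times.** For general $t$, Steps 1 and 2 leave at most two vectors of norm at most one. Each lies in a newly opened tier with right index at least $l+1$. Applying (12) to both, and using the monotonicity of the $F_l$, gives
$$F_l\le3d^2\big[\Lambda(1+F_{l+1})+\vartheta F_0\big],\qquad 0\le l<d .$$

Put $u=1+\vartheta F_0$ and $Q=4d^2\Lambda=160d^8$. Then $u+F_l\le Q(u+F_{l+1})$, so
$$F_0\le Q^d(1+\vartheta F_0).$$
Since $Q\le e^{8d}$ and $\vartheta=e^{-10d^2}$, we have $\vartheta Q^d<1/2$. As $F_0$ is finite, it follows that $F_0\le2Q^d$. Splitting an arbitrary vector among the tiers gives
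$$N_t(x)\le2\sqrt d\,(160d^8)^d\|x\|\le C_d\|x\| .$$

Finally,
$$\Phi_{t:s}x=x-\sum_{\tau=s}^tp_\tau\,k_\tau^\top\Phi_{\tau-1:s}x,$$
so $\|\Phi_{t:s}x\|\le(1+2dC_d)\|x\|$. ∎

### B.3 From Impulses to Arbitrary Contexts

**Lemma B.2.** *If $I_s(x)\le C\|x\|$ for all $s,x$, then recurrence (1) satisfies*
$$\sum_{t\le T}\|\delta_t\|\le\sqrt{\pi/2}\;C\,\big(1+(1-\rho)T\big)\,\mathcal D_T .$$
*The factor $\sqrt{\pi/2}$ can be omitted when $d_v=1$.*

*Proof.* Let $(W_t)$ attain $\mathcal D_T$. Put $Y_t=W_t-S_{t-1}$ and $\Delta_t=W_t-\rho W_{t-1}$. Then $\delta_t=Y_t^\top k_t$ and $S_t=\rho(W_t-A_tY_t)$. Hence $Y_1=\Delta_1$ and $Y_{t+1}=\rho A_tY_t+\Delta_{t+1}$, which gives
$$\delta_t=\sum_{s\le t}\rho^{t-s}\Delta_s^\top\Phi_{t-1:s}^\top k_t. \tag{13}$$
For a standard Gaussian vector $\zeta\in\mathbb R^{d_v}$,
$$\sum_{t\ge s}\|\Delta_s^\top\Phi_{t-1:s}^\top k_t\|=\sqrt{\pi/2}\ \mathbb E\,I_s(\Delta_s\zeta)\le\sqrt{\pi/2}\;C\,\|\Delta_s\|_F .$$
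When $d_v=1$, the left side is simply $I_s(\Delta_s)$. Since $\|W_t\|_F\le\mathcal D_T$, we have $\sum_s\|\Delta_s\|_F\le(1+(1-\rho)T)\mathcal D_T$. Summing over $s$ finishes the proof. ∎

*Proof of Corollary 4.2.* Take $\rho=1$ and $C=C_d$. A perturbation $Z_t$ replaces $\Delta_{t+1}$ by $\Delta_{t+1}-Z_t$ in (13) and does not affect the directions. ∎

*Proof of Theorem 4.3.* The lower bound follows from Theorem 3.1, because $1+T/G\le5\max\{1,T/(4G)\}$.

For the upper bound, put $M=6d^2C_d$ and $\rho=G/(G+M)$. Theorem 4.1 gives $\|\Phi_{t:s+1}p_s\|\le M$. Unrolling (1),
$$\|S_t\|_F=\Big\|\sum_{s\le t}\rho^{t-s+1}\Phi_{t:s+1}p_sv_s^\top\Big\|_F\le\frac{M\rho}{1-\rho}\max_s\|v_s\|=G\max_s\|v_s\| .$$
By Lemma B.2, the error ratio is at most
$$2C_d(1+MT/G)\le12d^2C_d^2\,(1+T/G)\le(2d)^{20d}(1+T/G).\qquad∎$$

## C. Bounds with Polynomial Dependence on the Dimension

For directions with $k_t^\top p_t=1$, define
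$$\ell_s(x)=\sum_{t=s}^T\|p_t\|\,|k_t^\top\Phi_{t-1:s}x| .$$
Since $\|p_t\|\ge1$, we have $I_s(x)\le\ell_s(x)$.

### C.1 A Weighted Bound for Kalman Directions

Let $X$ be a finite spanning set of unit vectors, and let $J=\{1,\dots,T\}\times X$. Let $\mu$ be a strictly positive probability vector on $J$. For $j=(s,x)$, write $\ell_j=\ell_s(x)$. Set $y_t(j)=\Phi_{t-1:s}x$ for $t\ge s$, and $y_t(j)=0$ otherwise. Define the directions successively by
$$P_t=\sum_j\mu_j\,y_t(j)y_t(j)^\top,\qquad \sigma_t^2=k_t^\top P_tk_t,\qquad p_t=P_tk_t/\sigma_t^2. \tag{14}$$
The terms with $s=t$ make $P_t$ positive definite. The directions are therefore well defined and continuous in $\mu$.

**Lemma C.1.** *These directions satisfy $\sum_j\mu_j\ell_j^2\le(2d-1)^2$.*

*Proof.* Work in $L^2(J,\mu)$. Put
$$\eta_t=k_t^\top y_t/\sigma_t,\qquad x_t=A_ty_t=y_t-\sigma_tp_t\eta_t,\qquad \theta_t=\sigma_t\|p_t\|,$$
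with $x_0=0$. We have $\mathbb E\eta_t^2=1$ and $\mathbb E[\eta_ty_t]=\sigma_tp_t$, so $\mathbb E[\eta_tx_t]=0$. Therefore
$$\mathbb E\|y_t\|^2-\mathbb E\|x_t\|^2=\theta_t^2 .$$
Also, $\mathbb E\|y_t\|^2-\mathbb E\|x_{t-1}\|^2$ is the total weight of the indices with $s=t$. Telescoping gives $\sum_t\theta_t^2\le1$.

Let $J_m$ consist of the indices with $s\le m$. For $t>m$, we have $y_t=\Phi_{t-1:m+1}x_m$ on $J_m$. The restriction of $\eta_t$ to $J_m$ is thus a linear combination of the coordinates of $x_m$. This has two consequences.

- The functions $\eta_t$ are orthonormal, because $\eta_m$ is supported on $J_m$ and is orthogonal to those coordinates.
- The restrictions to $J_m$ of all $\eta_t$ with $t>m$ span at most $d-1$ dimensions, because $k_m^\top x_m=0$.

The matrix $\Gamma_{tj}=\sqrt{\mu_j}\,\eta_t(j)$ therefore has orthonormal rows. Each block $\{t>m\}\times J_m$ has operator norm at most one and rank at most $d-1$.

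Since $\sqrt{\mu_j}\,\ell_j=\sum_t\theta_t|\Gamma_{tj}|$, it suffices to prove
$$\sum_{t,j}\theta_t|\Gamma_{tj}|\beta_j\le2d-1 \tag{15}$$
for every unit vector $\beta$ with positive entries. Terms with $s>t$ vanish. By Cauchy–Schwarz, terms with $s=t$ contribute at most
$$\sum_t\theta_t\Big(\sum_{j:\,s=t}\beta_j^2\Big)^{1/2}\le1 .$$

For the remaining terms, assign to the rows consecutive intervals of lengths $\theta_t^2$ in $[0,1]$, in time order. Assign to the columns consecutive intervals of lengths $\beta_j^2$, in order of nondecreasing $s$. Write $t(u)$ for the row containing $u$, and $s(v)$ for the starting time of the column containing $v$.

Define $\kappa(u,v)=\Gamma_{tj}/(\theta_t\beta_j)$ on the corresponding rectangle. The remaining terms of (15) sum to
$$\iint_\Omega|\kappa(u,v)|\,du\,dv,\qquad \Omega=\{(u,v):t(u)>s(v)\}.$$

Fix $c\in[0,2]$, and consider two points $(u,v)$ and $(u',v')$ of $\Omega$ on the line $u+v=c$. If $u\ge u'$, then $t(u)\ge t(u')>s(v')$. If $u<u'$, then $t(u)>s(v)\ge s(v')$. So all points of $\Omega$ on this line lie in one block $\{t>m\}\times J_m$, where $m$ is the largest value of $s(v)$ among them.

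On that block, the singular value decomposition writes $\kappa$ as a sum of at most $d-1$ products $\phi(u)\psi(v)$, with $\|\phi\|_{L^2}\le1$ and $\|\psi\|_{L^2}\le1$. For each product, $\int|\phi(u)\psi(c-u)|\,du\le1$. Integrating over $c$ bounds the remaining terms by $2(d-1)$, which proves (15). ∎

*Proof of Proposition 5.2.* Let $X=\{e_1,\dots,e_d\}$ be the standard basis and let $\mu$ be uniform. The matrices in (14) are those of the proposition divided by $Td$, so the directions agree. For unit $x$, the triangle inequality and Cauchy–Schwarz give $\ell_s(x)^2\le\sum_i\ell_s(e_i)^2$. Average over $s$ and apply Lemma C.1. ∎

### C.2 From Weighted to Uniform Bounds

*Proof of Theorem 5.1.* Let $X$ contain the standard basis and all the keys. Fix $0<\varepsilon<1/(2|J|)$. Let $\Sigma$ be the set of probability vectors on $J$ with all entries at least $\varepsilon$.

The vector $\ell(\mu)=(\ell_j)_j$ is continuous on $\Sigma$. Apply Brouwer's theorem to the map that sends $\mu$ to the Euclidean projection of $\mu+\ell(\mu)$ onto $\Sigma$. At a fixed point,
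$$\langle\mu',\ell(\mu)\rangle\le\langle\mu,\ell(\mu)\rangle\le2d-1\qquad\text{for all }\mu'\in\Sigma,$$
where the second inequality follows from Lemma C.1 and Cauchy–Schwarz. Placing as much of $\mu'$ as possible on one index gives
$$\ell_j\le\frac{2d-1}{1-|J|\varepsilon}\qquad\text{for every }j\in J .$$
In particular, $\|p_s\|\le\ell_s(k_s)\le2(2d-1)$.

Now let $X$ increase through finite sets whose union is dense in the unit sphere, and let $|J|\varepsilon\to0$. The directions are bounded, so a subsequence converges. By continuity, its limit satisfies $k_t^\top p_t=1$ and $\ell_s(x)\le(2d-1)\|x\|$ for all $s,x$. Lemma B.2 with $\rho=1$ completes the proof. ∎
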